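# Diffusion over a Ring Finds Global Optima of Order-Preserving Multitask Objectives in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments with fully distributed actor-critic methods suggest that sparsely connected agents reach better optima than a centralised learner. We prove a polynomial-time form of this effect. Call a smooth objective *order-preserving* if its gradient flow preserves the partial order of a convex cone. This class contains all smooth supermodular functions, and its members can have exponentially many local maxima.

We consider agents on a ring that draw independent tasks and run the standard adapt-then-combine recursion, with a small constant step size and bounded unbiased gradient estimates. We assume that the average objective is order-preserving, that its gradient points inwards at the two ends of an order interval, and that two arcs of agents start at these ends. With polynomially many agents and iterations, and with high probability, every agent comes within $\varepsilon$ of a point that lies between two $\varepsilon$-optimal parameters of the interval. If ties are broken by one small random linear term, every agent is itself $\varepsilon$-optimal. The agents need only one interior direction of the cone, so the result extends additive-error submodular minimisation to unknown bases and to cones that are not lattices.

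We apply it to a class of multitask reinforcement learning problems that contains minimum cut. We also give two tasks that the ring solves with polynomially many episodes, while centralised policy gradient and rapidly mixing networks need exponentially many.

## I. Introduction

In fully distributed multitask reinforcement learning (MRL), each agent of a network observes its own task, takes a local gradient step, and averages its parameters with those of its neighbours. Valcarcel Macua, Davies, Tukiainen and Munoz de Cote [1] built the Diff-DAC architecture on this *diffusion* mechanism. Their analysis concerns agreement and convergence to a stationary point. Their experiments suggest more: a ring of agents outperforms the centralised learner, and a larger network outperforms a smaller one. They attribute this to a regularising effect of sparse connectivity.

This raises a computational question. Can the unmodified diffusion recursion efficiently solve a broad class of non-convex problems on which its centralised counterpart is trapped? Some structure is needed, since finding the best common policy is NP-hard [2].

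We show that it is enough for gradient ascent on the average objective to preserve a partial order. In that case, a globally near-optimal parameter emerges between an arc of agents that starts low and an arc that starts high, and it spreads around the ring. No agent needs to start in its basin of attraction, and no objective values are compared. The mechanism works without noise and does not wait for a rare event.

### Related work

Guarantees for decentralised non-convex optimisation mostly concern stationary points [3] or local optima [4], [5]. Distributed annealing reaches global optima asymptotically by injecting noise [6]. Without such noise, the long-run distribution of stochastic gradient descent need not favour the global optimum [7]. Several works relate disagreement among agents to a preference for flat minima [8]–[10]. They do not give global optimality, and [10] leaves open whether controlled disagreement leads to different basins.

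In MRL, conflicting tasks can create suboptimal stationary points [11]. The global guarantees of [12], [13] include an error term that grows with task heterogeneity. Our error has no such term, at the price of a structural assumption.

The linear programme in [1] does not settle the question, because it describes the process with the averaged transition kernel. If one of two equally likely tasks passes two consecutive gates and the other passes neither, the average success probability is $1/2$, while the averaged kernel gives $1/4$.

Lipschitz submodular functions on a box can be minimised to additive error in polynomial time through a convex extension [14], [15]. These algorithms use the coordinates and the lattice operations. We know of no earlier polynomial bound for general cones, even for a centralised algorithm.

The closest mechanism is *spatial coupling* in coding theory [16], which has been related to gradient systems with diffusion [17]. Yedla, Jian, Nguyen and Pfister show that a coupled, coordinatewise monotone vector recursion converges to its boundary value when that value is the strict global minimiser of a potential [18]. For scalar recursions, they bound the coupled fixed point by the largest minimiser [19]. These results concern limits of noiseless recursions with fixed boundary values. We need a running-time bound for an unknown interior optimum in high dimension, with no fixed agents and with noisy, heterogeneous gradients.

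Our proof also uses ideas from reaction-diffusion equations, where a deeper well invades a shallower one [20]. The device of building a barrier by energy minimisation and then sweeping it across the domain is classical for scalar equations; see [21].

### Contributions

1. We prove that diffusion on a ring, started from two opposite arcs, globally optimises smooth order-preserving objectives with an inward-pointing gradient in polynomial time (Theorem 1 and Corollary 1).
2. We extend this to independent random tasks and bounded stochastic gradients. Only the average objective has to be order-preserving (Theorem 2).
3. We obtain a globally near-optimal common policy for a class of conflicting tasks, with any bounded critic as a baseline (Corollary 2).
4. We prove an exponential separation from centralised policy gradient and from diffusion on rapidly mixing networks (Theorem 3).

## II. Problem Formulation

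In this section, we state the multitask problem and define the class of objectives.

Tasks are indexed by $\theta\sim f$. Each has a smooth objective $J_\theta:\mathbb R^M\to\mathbb R$, and the goal is to maximise
$$J(w)\triangleq \mathsf E_{\theta\sim f}\,J_\theta(w).$$
In MRL, $w$ parametrises a policy $\pi_w$, and
$$J_\theta(w)=V_\theta(w)-\frac\lambda2\|w\|^2,\qquad V_\theta(w)\triangleq\mathsf E\sum_{t=0}^{H-1}\gamma^t r(s_t).\tag{1}$$
Here $H$ is the episode length, $\gamma\in(0,1]$, the rewards lie in $[0,1]$, and $\lambda>0$ is a weight decay. Tasks differ in their transition kernels $\mathcal P_\theta$. All norms are Euclidean.

### A. Order-preserving objectives

Let $K\subset\mathbb R^M$ be a closed convex cone with dual cone $K^*$. We write $x\preceq x'$ when $x'-x\in K$. Fix a vector $e$ such that the unit ball centred at $e$ lies in $K\cap K^*$. Equivalently,
$$x\preceq\|x\|\,e\ \text{ for all }x,\qquad\qquad \|x\|\le\langle e,x\rangle\ \text{ for all }x\succeq0.\tag{2}$$
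Such a vector exists whenever $K$ is pointed and has non-empty interior. Put $\kappa\triangleq\|e\|^2$. Then $1\le\|e\|\le\kappa$, and applying (2) to $te\pm x$ gives
$$-te\preceq x\preceq te\quad\Longrightarrow\quad\|x\|\le\kappa t.\tag{3}$$

We call $J$ *order-preserving* if
$$x\preceq x',\quad\nu\in K^*,\quad\langle\nu,x'-x\rangle=0\quad\Longrightarrow\quad\langle\nu,\nabla J(x')-\nabla J(x)\rangle\ge0.\tag{4}$$
This is the quasi-monotonicity condition that characterises order-preserving flows [22]; our proofs use only (4). It is unaffected by adding a linear function or a multiple of $\|w\|^2$, and it is preserved by averaging.

For a twice continuously differentiable $J$, condition (4) follows by integration if $\langle\nu,\nabla^2J(w)u\rangle\ge0$ for all $w$ and all orthogonal pairs $u\in K$, $\nu\in K^*$. This gives the following examples.

- **Supermodular functions.** For the non-negative orthant, take $e=\mathbf 1$ and $\kappa=M$. The condition is that all mixed second derivatives are non-negative. A sum of $M$ scalar double wells qualifies and has $2^M$ local maxima.
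- **Unknown bases.** The same holds in any orthonormal basis in which all coordinates of $e$ are at least one.
- **A cone that is not a lattice.** For $K=\{(t,x):t\ge\|x\|\}$, take $e=(\sqrt2,0)$ and $\kappa=2$. Non-zero orthogonal pairs are positive multiples of $(1,z)$ and $(1,-z)$ with $\|z\|=1$. The condition is therefore $\partial_t^2J\ge\lambda_{\max}(\nabla_x^2J)$.

### B. Aligned tasks

Consider $M$ states, an additional absorbing failure state with zero reward, two actions, and the policy $\pi_w(1|s)=1/(1+\exp(-w_s))$. We call task $\theta$ *aligned* if the differences
$$\mathcal P_\theta(s'|s,1)-\mathcal P_\theta(s'|s,0),$$
over all non-failure states $s,s'$, are either all non-negative or all non-positive. In other words, each task has a safer action. Different tasks may disagree about which one it is.

**Proposition 1.** *If all tasks are aligned, then $J$ is order-preserving for the orthant.*

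*Proof.* Expand $V_\theta$ over state sequences that avoid failure. Each term is a product of non-negative functions of single coordinates, all monotone in the same direction. Its mixed second derivatives are therefore non-negative. ∎

This class contains the minimum source–sink cut problem. Use one state per non-terminal vertex. For each edge between two such vertices, create one task that succeeds when both play 1 and another that succeeds when both play 0. An edge to the source gives a task that requires action 1, and an edge to the sink gives one that requires action 0. With $\gamma=1$ and task probabilities proportional to edge weights, the return of a deterministic policy is proportional to the weight that it leaves uncut.

## III. Networked Multi-Agent Setting and Diffusion Mechanism

In this section, we describe the recursion to be analysed.

There are $N$ agents on a ring, indexed modulo $N$, with independent tasks $\theta_k\sim f$. Agent $k$ has neighbourhood $\mathcal N_k=\{k-1,k,k+1\}$. The combination matrix $C$ gives equal weight to these three agents, as in the ring experiments of [1]. With a constant step size $\beta$, each agent runs
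$$\widehat w_{k,i+1}=w_{k,i}+\beta\,\widehat g_{k,i}\qquad\text{(adaptation)},\tag{5a}$$
$$w_{k,i+1}=\frac13\sum_{l\in\mathcal N_k}\widehat w_{l,i+1}\qquad\text{(combination)},\tag{5b}$$
where $\widehat g_{k,i}$ estimates $\nabla J_{\theta_k}(w_{k,i})$. For objective (1), the agent can sample one episode and use
$$\widehat g_{k,i}=\sum_{t<H}\gamma^t\nabla_w\log\pi_{w_{k,i}}(a_t|s_t)\Big(\sum_{t<j<H}\gamma^{j-t}r(s_j)-v_{\xi_{k,i}}(s_t)\Big)-\lambda w_{k,i}.\tag{6}$$
The critic $v_{\xi_{k,i}}$ may be any function with values in $[0,H]$ that is fixed before the episode. It may itself be learnt by diffusion, and it need not converge, since (6) is unbiased for every such critic.

## IV. Convergence Analysis

In this section, we first analyse a deterministic recursion with small arbitrary errors, and then reduce (5) to it.

For a constant $\rho\ge1$, define
$$\mathbb B\triangleq\{w:-\rho e\preceq w\preceq\rho e\},\qquad J^\star\triangleq\max_{\mathbb B}J,\qquad R\triangleq2\kappa\rho.$$
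A parameter $w$ is *$\varepsilon$-optimal* if $J(w)\ge J^\star-\varepsilon$.

**Assumption 1.** There are $\Lambda,G\ge1$ such that every $\nabla J_\theta$ is $\Lambda$-Lipschitz on $\mathbb R^M$ and has norm at most $G$ on $2\mathbb B$.

**Assumption 2.** The average objective $J$ is order-preserving.

**Assumption 3.** For some $\eta_0>0$, we have $\nabla J(\rho e)\preceq-\eta_0e$ and $\nabla J(-\rho e)\succeq\eta_0e$.

Given an accuracy $\varepsilon\in(0,1]$, put
$$\eta\triangleq\frac15\min\Big\{\eta_0,\frac\varepsilon R\Big\},\qquad\beta_1\triangleq\Big(\frac{\eta}{18\Lambda\kappa GR}\Big)^2,\qquad n\triangleq\Big\lceil\frac{9GR}{\eta\sqrt\beta}\Big\rceil.\tag{7}$$

**Assumption 4.** All initial parameters lie in $\mathbb B$. Every agent is within $D$ hops of an arc of $n$ consecutive agents that start at $-\rho e$, and within $D$ hops of an arc of $n$ agents that start at $\rho e$.

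**Assumption 5.** Let $\mathcal F_i$ contain the tasks and the history before the estimates of iteration $i$ are drawn. Whenever $w_{k,i}\in2\mathbb B$,
$$\|\widehat g_{k,i}\|\le G,\qquad\big\|\mathsf E[\widehat g_{k,i}\mid\mathcal F_i]-\nabla J_{\theta_k}(w_{k,i})\big\|\le\eta/2.$$

Assumption 2 is the structural restriction. The agents do not need to know $K$, since they use only the vector $\rho e$.

Assumption 3 follows from weight decay. If the unregularised gradient has norm at most $G_0$ everywhere, any $\rho\ge\max\{1,(G_0+1)/\lambda\}$ works with $\eta_0=1$. Then $\mathbb B$ contains every stationary point, and $J^\star$ is the maximum over $\mathbb R^M$.

Assumption 4 holds with $D=n$ on a ring of $2n$ agents split into two halves. It also holds with $D=n$ on longer rings made of alternating arcs of length $n$.

Assumption 5 allows a small bias and any dependence between the noises of different agents.

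**Theorem 1.** *Let Assumptions 1–3 hold and let $\beta\le\beta_1$. There are $\varepsilon$-optimal points $p^-,p^+\in\mathbb B$ with the following property. Suppose that $y_{k,0}$ satisfies Assumption 4 and that, for $i<I$,*
$$y_{k,i+1}=\frac13\sum_{l\in\mathcal N_k}\big(y_{l,i}+\beta\nabla J(y_{l,i})+\beta d_{l,i}\big),\qquad\|d_{l,i}\|\le\eta.\tag{8}$$
*Then $y_{k,i}\in\mathbb B$ for all $k$ and $i\le I$, and*
$$p^-\preceq y_{k,i}\preceq p^+\qquad\text{for all }k\text{ and all }n(D+n)\le i\le I.\tag{9}$$

*Proof.* Appendix A gives the proof in three steps. First, a gradient step preserves the order up to an error of order $\beta^2$. Second, we construct a profile on $n$ agents that passes through an $\varepsilon$-optimal point and that the recursion pushes strictly downwards. Third, we show that the network starts below this profile and falls below each of its translates in turn. ∎

With $N=2n$, $D=n$ and $\beta=\beta_1$, reaching (9) takes $4n^3=O\big((\Lambda\kappa G^2R^2/\eta^2)^3\big)$ gradient evaluations. This bound has no explicit dependence on $M$. If all $\varepsilon$-optimal points of $\mathbb B$ are within distance $t$ of a maximiser, then by (2) and (3) every agent is within $\kappa t$ of it.

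We now allow different tasks and stochastic gradients.

**Theorem 2.** *Let Assumptions 1–5 hold, and let $I\ge1$ and $\delta\in(0,1)$. Suppose that $\beta\le\min\{\beta_1,\beta_2\}$, where $\beta_2$ is given in (14) and $1/\beta_2$ is bounded by a polynomial in $M,R,\Lambda,G,1/\eta$ and $\log(4NI/\delta)$. Then, with probability at least $1-\delta$, for all $k$ and all $n(D+n)\le i\le I$, the iterate $w_{k,i}$ of (5) is within distance $\varepsilon$ of a point $y_{k,i}$ that satisfies (9).*

*Proof.* See Appendix B. ∎

Take $N=2n$, $D=n$ and $I=2n^2$. The condition on $\beta$ then involves $N$ and $I$ only through a power of $\log n$. It can thus be met with $1/\beta$, $N$ and $I$ all polynomial in $M,\kappa,\rho,\Lambda,G,1/\eta_0,1/\varepsilon$ and $\log(1/\delta)$.

If two distant optima have equal value, agents on the boundary between them can remain poor. One shared random scalar removes this possibility.

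**Corollary 1.** *Let $\varepsilon,\delta\in(0,1)$, and let Assumptions 1–3 and 5 hold with unbiased estimates. Put*
$$\zeta_0\triangleq\frac12\min\Big\{\eta_0,\frac\varepsilon R\Big\},\qquad\varepsilon'\triangleq\frac{\delta\zeta_0\varepsilon^2}{128G^2R}.$$
*Draw $\zeta$ uniformly from $[0,\zeta_0]$, independently of the tasks, and let every agent add $\zeta e$ to its estimates. Choose $\beta$, $n$ and the initialisation as in Theorem 2, with $(\varepsilon',\eta_0/2,2G)$ in place of $(\varepsilon,\eta_0,G)$. Then, with probability at least $1-2\delta$,*
$$J(w_{k,i})\ge J^\star-\varepsilon\qquad\text{for all }k\text{ and all }n(D+n)\le i\le I.$$
*If all agents use the exact gradient $\nabla J$, the condition $\beta\le\beta_2$ can be dropped.*

*Proof.* See Appendix C. ∎

For aligned tasks, all the constants are polynomial in the size of the problem.

**Corollary 2.** *Let $f$ be any distribution over aligned tasks, and let $\varepsilon,\delta\in(0,1/2)$. Run (5)–(6) as in Corollary 1, with $\lambda=\varepsilon^3/(MH^4)$ and $\rho=(H^2+1)/\lambda$. A number of agents and iterations polynomial in $M,H,1/\varepsilon$ and $1/\delta$ suffices for the following to hold with probability at least $1-2\delta$: every agent's multitask return $\mathsf E_\theta V_\theta$ is within $3\varepsilon$ of that of the best stationary policy.*

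*Proof.* The sum in (6) has norm at most $H^2$, so $\|\nabla V_\theta\|\le H^2$. Differentiating the trajectory probabilities twice gives $\|\nabla^2V_\theta\|\le2H^3$. By Proposition 1, the assumptions hold with $\kappa=M$, $\eta_0=1$, $\Lambda=3H^3$ and $G=5H^2\sqrt M$.

Clip the action probabilities of the best stationary policy to $[\varepsilon/H^2,1-\varepsilon/H^2]$. This changes its return by at most $\varepsilon$. The resulting parameters satisfy $|w_s|\le H^2/\varepsilon$, so the weight decay costs at most $\varepsilon/2$. Corollary 1 loses a further $\varepsilon$, and $\mathsf E_\theta V_\theta\ge J$. ∎

## V. Comparison with the Centralised Architecture

In this section, we show that the guarantee depends on slow communication.

Let $M$ be even, and partition $M$ states into sets $U_0,U_1$ of equal size. There are two equally likely tasks, $\theta\in\{0,1\}$. From a common start state, task $\theta$ visits the states of $U_\theta$ in order. The episode succeeds, with undiscounted reward one, if action $\theta$ is taken in all of them, and it fails otherwise. With the logistic policy,
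$$V_\theta(w)=\prod_{s\in U_\theta}\pi_w(\theta|s).$$
We take $\lambda=M^{-2}$, $\rho=2M^2$, $e=\mathbf 1$, and estimator (6) with a zero critic. Put $q\triangleq(3/4)^{M/2}$.

**Theorem 3.** *For all sufficiently large even $M$, the following hold.*

*i) For every $\delta\in(0,1)$ there are $\beta$ and $n$, with $1/\beta$ and $n$ polynomial in $M$ and $\log(1/\delta)$, that work for every partition as follows. On a ring of $2n$ agents whose halves start at $-\rho e$ and $\rho e$, with probability at least $1-\delta$, every agent has $\min_\theta V_\theta\ge0.9$ at iteration $2n^2$.*

*ii) Replace the ring by any doubly stochastic matrix $C$ such that, for some integer $1\le t\le1/(2\beta)$,*
$$\max_k\sum_l\big|(C^t)_{lk}-1/N\big|\le\frac1{2\rho}.$$
*Let each agent start at $-\rho e$ or $\rho e$. With probability at least $1-NIq$, every agent has $\min_\theta V_\theta\le q$ at every iteration up to $I$.*

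*iii) Let the partition be uniformly random. Consider the centralised recursion*
$$w_{i+1}=w_i+\beta_i\widehat g_i+\chi_i z_i,$$
*where $\widehat g_i$ averages (6) over a non-empty batch of episodes and the $z_i$ are independent standard Gaussian vectors. Let the step sizes $\beta_i\in[0,1/\lambda]$, batch sizes and noise levels $\chi_i$ be any deterministic sequences, and let $w_0$ have any law independent of the partition. If the run uses $E\ge1$ episodes, the probability that some iterate has $\min_\theta V_\theta\ge1/2$ is at most $5Eq$.*

*Proof.* See Appendix D. ∎

Part ii) covers every fixed connected aperiodic network once its step size is small enough. In that regime the network follows a single average recursion, as in the analysis of [1]. Our guarantee holds in a different regime, where $N\sqrt\beta$ is large and distant agents can disagree for long enough.

Theorem 3 compares learning rules. A central computer could, of course, simulate the ring.

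## VI. Conclusions

We showed that plain diffusion on a ring, started from two opposite arcs, is a polynomial-time global optimiser for smooth order-preserving objectives with an inward-pointing gradient. For these problems, sparse connectivity can give an exponential advantage over centralised gradient ascent.

The result has clear limits. General deep policies are not order-preserving, so we have not explained the specific experiments of [1]. The proof uses a constant step size and plain stochastic gradients, and we have not optimised the degrees of the polynomials. It remains open which other networks have the same property.

## Appendix: Proofs

### A. Proof of Theorem 1

Write $T(x)\triangleq x+\beta\nabla J(x)$ and $\sigma\triangleq9GR\sqrt\beta$. From (7) and $\beta\le\beta_1$,
$$2\Lambda\kappa\sigma\le\eta,\qquad2\Lambda G\beta\le\eta,\qquad\sigma\le n\beta\eta,\qquad4\eta\|e\|\le1,\qquad\sigma\le1.\tag{10}$$
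The set $\mathbb B$ is compact and convex. By (2) and (3), its diameter is at most $R$, the function $\langle e,\cdot\rangle$ varies by at most $R$ on it, and every point of $2\mathbb B$ has norm at most $R$.

**Lemma 1.** *If $x\preceq x'$ both lie in $2\mathbb B$, then $T(x)\preceq T(x')+\beta\eta e$. If $x\in\mathbb B$ and $-4\eta e\preceq d\preceq4\eta e$, then $T(x)+\beta d\in\mathbb B$.*

*Proof.* Put $u=x'-x\in K$ and $g=\nabla J(x')-\nabla J(x)$. Let $u'$ be the projection of $u+\beta g$ onto $K$, and put $\nu=u'-u-\beta g$. The properties of projection onto a closed convex cone give
$$\nu\in K^*,\qquad\langle\nu,u'\rangle=0,\qquad\|u'-u\|\le\beta\|g\|\le2\beta G.$$
Applying (4) to $x\preceq x+u'$, we obtain
$$\|\nu\|^2=-\langle\nu,u\rangle-\beta\langle\nu,g\rangle\le\beta\big\langle\nu,\nabla J(x+u')-\nabla J(x+u)\big\rangle\le2\Lambda G\beta^2\|\nu\|.$$
Hence $\|\nu\|\le\beta\eta$, and $T(x')-T(x)=u'-\nu\succeq-\beta\eta e$.

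For the second claim, the first claim and Assumption 3 give
$$T(x)+\beta d\preceq T(\rho e)+5\beta\eta e\preceq\rho e.$$
The lower bound is symmetric. ∎

By Lemma 1, convexity and induction, every solution of (8) stays in $\mathbb B$. We next construct the barrier.

**Lemma 2.** *There are $\psi_0,\dots,\psi_{n+1}\in\mathbb B$, with $\psi_0=\psi_{n+1}=\rho e$, such that, writing $\overline\psi_l=(\psi_{l-1}+\psi_l+\psi_{l+1})/3$:*

*a) $\overline\psi_l+\beta\nabla J(\psi_l)=\psi_l-4\beta\eta e$ for $1\le l\le n$;*

*b) $\|\psi_{l+1}-\psi_l\|\le\sigma$ for $0\le l\le n$;*

*c) $\psi_{l_0}$ is $\varepsilon$-optimal for some $1\le l_0\le n$.*

*Proof.* Let $\widetilde J(w)=J(w)+4\eta\langle e,w\rangle$. Its gradient has norm at most $2G$ on $\mathbb B$. With the end values fixed, let $\psi\in\mathbb B^n$ maximise
$$\mathcal E(\psi)=\sum_{l=1}^n\widetilde J(\psi_l)-\frac1{6\beta}\sum_{l=0}^n\|\psi_{l+1}-\psi_l\|^2.$$

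The gradient in block $l$ is $\nabla_l\mathcal E=\nabla\widetilde J(\psi_l)+(\overline\psi_l-\psi_l)/\beta$. Lemma 1 and convexity show that
$$\psi_l+\frac\beta2\nabla_l\mathcal E=\frac12\big(T(\psi_l)+4\beta\eta e\big)+\frac12\overline\psi_l\in\mathbb B.$$
Thus $\nabla_l\mathcal E$ is a feasible direction at a maximiser, so it vanishes. This proves a).

Put $\ell=\lceil\beta^{-1/2}\rceil$, so that $\ell\le2\beta^{-1/2}$ and $2\ell\le n$. By a), consecutive increments of $\psi$ differ by at most $6\beta G$. Each increment belongs to a run of $\ell$ consecutive increments, whose mean has norm at most $R/\ell$. Its own norm is therefore at most
$$R/\ell+6\beta G(\ell-1)\le(R+6G)\sqrt\beta\le\sigma.$$
This proves b).

Let $\widetilde w$ maximise $\widetilde J$ on $\mathbb B$. Consider the profile that moves linearly from $\rho e$ to $\widetilde w$ in $\ell$ steps, stays there, and returns in its last $\ell$ steps. Comparing $\psi$ with this profile gives
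$$\sum_{l=1}^n\widetilde J(\psi_l)\ \ge\ n\widetilde J(\widetilde w)-4\ell GR-\frac{R^2}{3\beta\ell}\ \ge\ n\widetilde J(\widetilde w)-\frac{9GR^2}{\sqrt\beta}\ \ge\ n\big(\widetilde J(\widetilde w)-\eta R\big).$$
So some $l_0$ has $\widetilde J(\psi_{l_0})\ge\widetilde J(\widetilde w)-\eta R$. Removing the linear term gives $J(\psi_{l_0})\ge J^\star-5\eta R\ge J^\star-\varepsilon$. ∎

We now sweep this barrier around the ring. Assumption 4 implies $N\ge2n$. For a position $j$, define $\Psi^j_{j+l}=\psi_l$ for $1\le l\le n$, and $\Psi^j_k=\rho e$ at all other agents. Let $S(j,t,i)$ be the statement
$$y_{k,i}\preceq\Psi^j_k+te\qquad\text{for all }k.$$
We claim that, for $0\le t\le\sigma$ and $i<I$,
$$S(j,t,i)\ \Longrightarrow\ S\big(j,\max\{t-\beta\eta,0\},i+1\big).\tag{11}$$

Outside the arc $j+1,\dots,j+n$, the conclusion holds because $y_{k,i+1}\in\mathbb B$. Now take $k=j+l$ with $1\le l\le n$. For $|m-l|\le1$ we have $\psi_m+te\in2\mathbb B$, and by b) and (10),
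$$\|\nabla J(\psi_m+te)-\nabla J(\psi_l)\|\le2\Lambda\kappa\sigma\le\eta.$$
Using Lemma 1, then this bound, and then a), we obtain
$$\begin{aligned}y_{k,i+1}&\preceq\frac13\sum_{|m-l|\le1}T(\psi_m+te)+2\beta\eta e\\&\preceq\overline\psi_l+te+\beta\nabla J(\psi_l)+3\beta\eta e\\&=\psi_l+(t-\beta\eta)e.\end{aligned}$$
This proves (11). In particular, once $S(j,0,i)$ holds, it holds at all later iterations up to $I$.

By b) and (2), $\Psi^j_k\preceq\Psi^{j\pm1}_k+\sigma e$ for every $k$. Since $\sigma\le n\beta\eta$, applying (11) $n$ times gives, for $i+n\le I$,
$$S(j,0,i)\ \Longrightarrow\ S(j\pm1,\sigma,i)\ \Longrightarrow\ S(j\pm1,0,i+n).\tag{12}$$

Fix an agent $k$, and let $j_0+1,\dots,j_0+n$ be an arc within $D$ hops that starts at $-\rho e$. Then $S(j_0,0,0)$ holds, because $\psi_l\succeq-\rho e$ and all initial values lie in $\mathbb B$. The position $k-l_0$ is within $D+n$ hops of $j_0$. By (12), $S(k-l_0,0,i)$ holds for $n(D+n)\le i\le I$. At agent $k$, this reads
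$$y_{k,i}\preceq p^+\triangleq\psi_{l_0}.$$

Finally, $w\mapsto J(-w)$ satisfies the same assumptions, and $-y$ solves the corresponding recursion. The same argument, started from an arc at $\rho e$, gives $p^-$. ∎

### B. Proof of Theorem 2

We use the following inequality [23, Th. 3.5]. If $X_j$ are martingale differences in a Euclidean space and $\|X_j\|\le b_j$ for constants $b_j$, then
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_jb_j^2}\Big).\tag{13}$$
Define
$$\begin{gathered}\Delta=\frac{\eta}{128\Lambda},\qquad L=M\log\frac{3R}\Delta+\log\frac{4NI}\delta,\\t_1=\Big\lceil\Big(\frac{2^{13}G^2L}{\eta^2}\Big)^2\Big\rceil,\qquad t_2=\Big\lceil\Big(\frac{4t_1R}\Delta\Big)^2\Big\rceil,\qquad\beta_2=\frac{\Delta}{4t_2G}.\end{gathered}\tag{14}$$
Note that $N\ge n\ge\beta^{-1/2}\ge\sqrt{t_2}\ge4t_1$.

*Step 1: the combination weights.* Let $P_t$ be the law of a sum of $t$ independent uniform variables on $\{-1,0,1\}$. For $|u|\le\pi$,
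$$\big|(1+2\cos u)/3\big|\le\exp(-u^2/10).$$
For $|u|\le2\pi/3$, this follows from $|\sin(u/2)|\ge|u|/\pi$. Otherwise the left side is at most $1/3<\exp(-\pi^2/10)$. Fourier inversion then gives $\max_lP_t(l)\le t^{-1/2}$. Since $P_t$ is unimodal,
$$\sum_l|P_t(l+1)-P_t(l)|\le2t^{-1/2}.\tag{15}$$
The matrix $C^t$ acts on periodic sequences by convolution with $P_t$. As $N>2t_1$, the entries of $C^{t_1}$ are at most $t_1^{-1/2}$.

*Step 2: local averages of the tasks.* Put $h_l=\nabla J_{\theta_l}-\nabla J$. These functions are independent, have mean zero, are $2\Lambda$-Lipschitz, and are bounded by $2G$ on $2\mathbb B$. Take a $\Delta$-net of $2\mathbb B$, inside $2\mathbb B$, with at most $(3R/\Delta)^M$ points. For each net point $x$ and agent $k$, inequality (13) shows that
$$\Big\|\sum_l(C^{t_1})_{lk}\,h_l(x)\Big\|\le\frac\eta{32}\tag{16}$$
fails with probability at most $2\exp\big(-\eta^2\sqrt{t_1}/(2^{13}G^2)\big)\le2\exp(-L)$. Hence (16) holds for all $x$ and $k$ with probability at least $1-\delta/2$.

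Let $\tau$ be the first iteration at which some agent is outside $2\mathbb B$. For $t_2\le j<\tau$, each block of $w_j-C^{t_2}w_{j-t_2}$ has norm at most $\beta t_2G$. By (15), agents $k$ and $l$ at most $t_1$ hops apart satisfy
$$\|w_{l,j}-w_{k,j}\|\le2\beta t_2G+2t_1Rt_2^{-1/2}\le\Delta.$$
All these $w_{l,j}$ are therefore within $2\Delta$ of a single net point. Writing $h(w_j)=(h_l(w_{l,j}))_l$, we obtain from (16)
$$\max_k\big\|(C^{t_1}h(w_j))_k\big\|\le\frac\eta{32}+4\Lambda\Delta=\frac\eta{16}\qquad(t_2\le j<\tau).\tag{17}$$

*Step 3: the accumulated error.* Put $F_{k,j+1}=\widehat g_{k,j}-\mathsf E[\widehat g_{k,j}\mid\mathcal F_j]$ and
$$Z_i=\beta\sum_{j<\min\{i,\tau\}}(1-\beta\Lambda)^{i-1-j}\,C^{i-j}\big(h(w_j)+F_{j+1}\big).$$

Consider first the contribution of $h$ to a block $Z_{k,i}$. There are at most $2t_2$ terms with $j<t_2$ or $i-j<t_1$, and together they contribute at most $4t_2G\beta\le\Delta$. Since $C$ does not increase the largest block norm, (17) bounds the remaining terms by $\eta/(16\Lambda)=8\Delta$.

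For fixed $k$ and $i$, the contribution of $F$ is a sum of martingale differences with norms at most $2G\beta(1-\beta\Lambda)^{i-1-j}$. The squares of these bounds sum to at most $4G^2\beta/\Lambda$. By (13), this contribution exceeds $16\Delta$ with probability at most
$$2\exp\Big(-\frac{\eta^2}{512\Lambda G^2\beta}\Big)\le2\exp(-L).$$
A union bound over $k$ and $1\le i\le I$, together with Step 2, shows that with probability at least $1-\delta$,
$$\|Z_{k,i}\|\le25\Delta\le\frac\eta{4\Lambda}\qquad\text{for all }k\text{ and }i\le I.\tag{18}$$

*Step 4: reduction to Theorem 1.* On the event (18), put $y_i=w_i-Z_i$. For $i<\min\{\tau,I\}$, this sequence satisfies (8) with
$$d_{k,i}=\nabla J(w_{k,i})-\nabla J(y_{k,i})+\Lambda Z_{k,i}+\big(\mathsf E[\widehat g_{k,i}\mid\mathcal F_i]-\nabla J_{\theta_k}(w_{k,i})\big),$$
and $\|d_{k,i}\|\le\eta/4+\eta/4+\eta/2=\eta$.

Theorem 1 gives $y_{k,i}\in\mathbb B$ for $i\le\min\{\tau,I\}$. By (2) and (18), $w_{k,i}\in2\mathbb B$ at those iterations, so $\tau>I$. Theorem 1 therefore applies up to iteration $I$, and $\|w_{k,i}-y_{k,i}\|\le\varepsilon$. ∎

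### C. Proof of Corollary 1

We use an isolation argument. For each $\zeta\in[0,\zeta_0]$, the objectives $J_\theta+\zeta\langle e,\cdot\rangle$ satisfy our assumptions with $2G$ and $\eta_0/2$. Theorem 2, or Theorem 1 in the exact case, provides points $p^\pm\in\mathbb B$ that are $\varepsilon'$-optimal for the perturbed objective. With conditional probability at least $1-\delta$, every iterate $w$ in the stated range is within $\varepsilon'$ of some $y$ with $p^-\preceq y\preceq p^+$.

Define $\varphi(\zeta)=\max_{x\in\mathbb B}\{J(x)+\zeta\langle e,x\rangle\}$ on the real line. This function is convex, and its slope varies by at most $R$. Put $b=\delta\zeta_0\varepsilon/(8GR)$, so that $\varepsilon'=b\varepsilon/(16G)$. The second difference
$$A(\zeta)=\varphi(\zeta+b)+\varphi(\zeta-b)-2\varphi(\zeta)$$
is non-negative, and its integral over the line is at most $b^2R$. By Markov's inequality, $A(\zeta)\le b^2R/(\delta\zeta_0)$ with probability at least $1-\delta$.

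Testing the maximum with $p^\pm$ gives $\varphi(\zeta\pm b)\ge\varphi(\zeta)-\varepsilon'\pm b\langle e,p^\pm\rangle$. Adding these two inequalities and using (2), we find that on both events
$$\|p^+-y\|\le\langle e,p^+-y\rangle\le\langle e,p^+-p^-\rangle\le\frac{A(\zeta)+2\varepsilon'}b\le\frac{\varepsilon}{4G}.$$
Moreover, $J(p^+)\ge J^\star-\varepsilon'-\zeta_0R$, and $J$ is $G$-Lipschitz on $2\mathbb B$. Therefore
$$J(w)\ge J^\star-\varepsilon'-\frac\varepsilon2-\frac\varepsilon4-G\varepsilon'\ge J^\star-\varepsilon.\qquad∎$$

### D. Proof of Theorem 3

On task $\theta$, estimate (6) equals $-\lambda w$ plus a reward term. The reward term vanishes unless the episode succeeds, is supported on $U_\theta$, and has coordinates in $[-1,1]$.

*Part i).* Both $V_\theta$ have non-negative mixed second derivatives. Assumptions 1–3 and 5 hold for the orthant with $\Lambda=M+1$, $G=5\sqrt M$ and $\eta_0=1$.

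The parameter equal to $2\log M$ on $U_1$ and $-2\log M$ on $U_0$ shows that, for large $M$,
$$J^\star\ge1-\frac1M-\frac{2\log^2M}M\ge0.99.$$
Apply Theorem 2 with $\varepsilon=1/(100M)$. Both $p^\pm$ have average return at least $0.98$, and hence return at least $0.96$ on each task. Since $V_1$ is increasing and $V_0$ is decreasing, every $y$ between them satisfies
$$V_1(y)\ge V_1(p^-)\ge0.96,\qquad V_0(y)\ge V_0(p^+)\ge0.96.$$
Both returns are $\sqrt M$-Lipschitz, so the claim follows.

*Part ii).* For $i\le t$, the reward terms change each coordinate by at most $\beta t\le1/2$ in total. Thus each $w_{k,i}$ is within $1/2$, coordinatewise, of a multiple of $e$. Its coordinates are then all at least $-1$ or all at most $1$. Since $1/(1+\exp(-1))<3/4$, one of its two returns is at most $q$.

By symmetry, suppose that the initial network average is a non-negative multiple of $e$. The mixing condition implies that, at iteration $t$, every coordinate of every agent is at least $-1$. From then until an episode of task 0 succeeds, the coordinates in $U_0$ are only averaged and shrunk towards zero. They remain at least $-1$, so $V_0\le q$ at every agent. A union bound over at most $NI$ episodes completes the proof.

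*Part iii).* Condition on $w_0$. By symmetry, suppose that the set $P$ of its non-negative coordinates has at least $M/2$ elements. Define the recursion without reward terms,
$$x_0=w_0,\qquad x_{i+1}=(1-\beta_i\lambda)x_i+\chi_iz_i.$$
It is independent of the partition. The coordinates of $x_i$ are independent, possibly degenerate, Gaussians, and those in $P$ have non-negative mean. Hence $\mathsf E\,\pi_{x_i}(0|s)\le1/2$ for $s\in P$, and
$$\mathsf E\,V_0(x_i)\le\mathsf E\,2^{-|P\cap U_0|}\le q.$$
The last step uses [24, Th. 4]: the expectation of a convex function of a sample sum is no larger without replacement than with replacement.

Until task 0 first succeeds, $w_i$ and $x_i$ agree on $U_0$, so $V_0(w_i)=V_0(x_i)$. The probability that task 0 ever succeeds is therefore at most $Eq$. There are at most $E+1$ iterates, so by Markov's inequality the probability that some $V_0(x_i)\ge1/2$ is at most $2(E+1)q$. These two bounds sum to at most $5Eq$. ∎
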